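# THE INFORMATION INEQUALITY AND THE MINIMAX RISK FOR LOG ODDS AND OTHER LOG-LINEAR CONTRASTS

Claude

*Autonomous unpublished manuscript*

A fixed contrast of multinomial log probabilities is estimated on the whole open simplex, with squared error divided by the Cramér–Rao variance as the loss. The best bound the information inequality gives on any smooth one-parameter subfamily is the same for every contrast, namely $1-8/n+o(1/n)$. The minimax value tends to 1 if and only if the contrast has at most two coefficients of each sign. It is then $1-C/n+o(1/n)$, where $C$ is $4+2\sqrt2$, $3+\sqrt2$ or $3$ according as there are two, three or four cells. For independent Poisson counts the same sign condition decides whether some estimator has mean squared error at most the Cramér–Rao variance everywhere.

## 0. Introduction.

Brown and Low (1991) bound minimax risks from below by treating the information inequality as a differential inequality for the bias. They apply it to the binomial log odds, where they leave the minimax value open for $n>1$. They also extend it to multiparameter problems through curved subfamilies. This paper finds what that method can give for log odds and their generalizations, and compares it with the minimax value.

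Let $X$ be multinomial$(n;p_1,\dots,p_k)$ with all $p_i>0$. Fix nonzero numbers $a_1,\dots,a_k$ with sum zero, of which $m_+$ are positive and $m_-$ negative. Put

$$\tau=\sum a_i\log p_i,\qquad v=\sum \frac{a_i^2}{p_i},\qquad M_n=\inf_\delta\sup_p\frac{E_p(\delta-\tau)^2}{v/n}. \tag{0.1}$$

Here $v/n$ is the Cramér–Rao variance. The case $k=2$ is the problem of Brown and Low's Section 2. [Their display (2.1) omits the weight in the loss, but their prior and numerical values correspond to (0.1). Without the weight the minimax value is infinite.]

Consider a smooth one-parameter subfamily with Fisher information $I>0$. Its *information bound* is the infimum of those $M$ for which some differentiable $\beta$ satisfies

$$(\tau'+\beta')^2/I+\beta^2\le Mv/n \tag{0.2}$$

along the subfamily. Each such bound is at most $M_n$. Write $M_0(n)$ for the binomial bound, which Brown and Low tabulate.

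**THEOREM 1.** *For every contrast and every $n$, the largest information bound over all smooth one-parameter subfamilies is $M_0(n)$. Moreover, $M_0(n)=1-8/n+o(1/n)$.*

The minimax value, however, depends on the signs of the coefficients. The cause is seen most clearly with Poisson counts.

**THEOREM 2.** *Let $X_i$ be independent Poisson$(\lambda_i)$ variables, and let $a_1,\dots,a_k$ be nonzero, with any sum. An estimator satisfying*

$$E_\lambda\Big(\delta-\sum a_i\log\lambda_i\Big)^2\le\sum a_i^2/\lambda_i\quad\text{for all }\lambda\in(0,\infty)^k \tag{0.3}$$

*exists if and only if $\max(m_+,m_-)\le2$. In that case $\sum a_id_*(X_i)$, with $d_*$ given by (2.1), satisfies (0.3) strictly.*

For $m=1,2$, let $c(m)=1+\sqrt{1-m/2}$, the larger root of $c^2-2c+m/2=0$.

**THEOREM 3.** *Fix a contrast in the multinomial problem (0.1).*

(i) *If $\max(m_+,m_-)\ge3$, then $\liminf M_n>1$.*

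(ii) *If $\max(m_+,m_-)\le2$, then*

$$M_n=1-\frac{1+2c(m_+)c(m_-)}{n}+o(1/n).$$

*Earlier work.* Brown and Gajek (1990) bound the binomial problem by means of a beta prior. Bounds based on Fisher information are still being refined; see Young (2026). Corrections of the empirical log odds go back to Haldane (1956) and Anscombe (1956), whose aim was small bias.

The lower bounds below use the second-order inequality of Bhattacharyya (1946). They also use the connection between second-order minimaxity and eigenvalue problems, due to Levit (1980, 1985) and Bickel (1981) and developed for Poisson means by Johnstone and MacGibbon (1992).

The closest multinomial results known to us concern Kullback–Leibler loss. Komaki (2012) obtains second-order minimaxity, with an analogous quadratic root, on sets where all expected counts tend to infinity. Braess and Sauer (2004) obtain first-order minimaxity on the whole simplex by altering a rule at the counts 0 and 1. That device is borrowed in (2.1).

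*Notation.* Rescaling $a$ does not change (0.1). In Sections 1 and 4 we therefore let the positive coefficients sum to 1, and write $y_i=|a_i|/p_i$. The *central line* is the subfamily

$$p_i=a_it\quad(a_i>0),\qquad p_i=|a_i|(1-t)\quad(a_i<0),\qquad 0<t<1. \tag{0.4}$$

## 1. The information-inequality bound.

This section proves Theorem 1.

*The hardest curve.* Put $\theta=\tau-\sum a_i\log|a_i|$. On the central line $\theta=\log(t/(1-t))$, and both $n/v$ and the information about $\theta$ equal $I(\theta)=n/(2+2\cosh\theta)$. Thus (0.2) becomes the binomial inequality

$$(1+\beta'(\theta))^2+I(\theta)\beta^2(\theta)\le M,\qquad\theta\in\mathbb R, \tag{1.1}$$

and the bound from this line is $M_0(n)$.

For general $p$, let $G_\pm$ be the geometric means of the $y_i$, with weights $|a_i|$, over the cells of each sign. Then $e^\theta=G_-/G_+$, and

$$v=\sum|a_i|y_i\ge G_++G_-,\qquad 1=\sum|a_i|/y_i\ge G_+^{-1}+G_-^{-1}.$$

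Multiplying gives $n/v\le I(\theta)$. Along any subfamily, $(\tau')^2/I\le v/n$ by the Cauchy–Schwarz inequality. Hence a solution of (1.1), composed with $\theta$, solves (0.2) on every subfamily.

*Its value.* With $t$ as on the central line, $g=6t^2(1-t)^2$ is a density in $\theta$, and $\int(g')^2/(gI)=8/n$. A solution of (1.1) grows at most linearly, so

$$1=\Big(\int g(1+\beta')+\int g'\beta\Big)^2\le M(1+8/n).$$

This is the bound $n/(n+8)$ obtained from Brown and Gajek's prior.

For the opposite direction, fix $1<\alpha<2$ and $\varepsilon=1-\alpha/2$. Put $s=(2/n)\sinh\theta$ and $r=(2/n)\cosh\theta$. Take $\beta$ odd, with

$$\beta=-\alpha s/(1+s/\varepsilon),\qquad 0\le s\le3.$$

Let $f=\alpha(1+s/\varepsilon)^{-2}$. Then $\beta'=-rf$ and $I\beta^2=\alpha f(r-2/n)$. For large $n$ we have $rf\le\alpha\varepsilon/4+4/n\le\varepsilon$, so the left side of (1.1) is at most

$$1-f(\varepsilon r+2\alpha/n).$$

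This is at most $1-(2\alpha^2-o(1))/n$ for $s\le n^{-1/2}$. It is at most $1-\text{const}\cdot n^{-1/2}$ for $n^{-1/2}\le s\le3$.

Beyond the point $\theta_0$ where $s=3$, continue $\beta$ with slope $-1$. At $\theta_0+u$ the left side of (1.1) is at most $e^{-u}(1+u)^2/3<1/2$. The corner can be rounded, since the inequality has slack there and is convex in $\beta'$. Letting $\alpha\uparrow2$ completes the proof. ∎

## 2. A single Poisson count.

Let $X$ be Poisson$(\lambda)$, let $\psi$ be the digamma function, and define

$$d_*(x)=\psi(x+1)+\frac1{2(x+1)}-\frac14 1_{\{x=0\}}+\frac18 1_{\{x=1\}}. \tag{2.1}$$

For large $x$ this is $\log(x+1)+O(x^{-2})$. The key fact is that $d_*$ stays below the Cramér–Rao variance even when its squared bias is counted twice.

**LEMMA 1.** *For every $\lambda>0$, the bias $b=Ed_*(X)-\log\lambda$ is positive, and*

$$\operatorname{Var}d_*(X)+2b^2<1/\lambda. \tag{2.2}$$

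PROOF. Write $z=e^{-\lambda}$ and $\ell=\gamma+\log\lambda$, where $\gamma$ is Euler's constant. Put

$$E_1(\lambda)=\int_\lambda^\infty \frac{e^{-t}}t\,dt,\qquad F(\lambda)=\int_\lambda^\infty \frac{E_1(t)}t\,dt.$$

Since $E\psi(X+1)=\log\lambda+E_1$,

$$b=E_1+\frac{1-z}{2\lambda}-\frac z4+\frac{\lambda z}8.$$

This is positive because $(1-z)/\lambda\ge z$.

*The range $\lambda\le1$.* The increments of $d_*$ are $9/8,\,7/24,\,7/24,\,9/40,\dots$, and they are positive and nonincreasing. Hence the mean and variance of $d_*$ are at most those of $\frac14-\gamma+\frac7{24}X+\frac56 1_{\{X\ge1\}}$, which are

$$\mu=\tfrac14-\gamma+\tfrac7{24}\lambda+\tfrac56(1-z),\qquad V=\tfrac{49}{576}\lambda+\tfrac{35}{72}\lambda z+\tfrac{25}{36}z(1-z).$$

On $(0,1]$ we have $V'\ge\frac{49}{576}+\frac{25}{36}z(2z-1)>0$, so $V\le V(1)<0.426$.

The function $e^\mu$ is convex, because $(\frac7{24}+\frac56z)^2\ge\frac56z$. Its values at 0 and 1 then give $e^\mu\le0.721+0.914\lambda$. Also $y=\mu-\log\lambda$ decreases on $(0,1]$, so $y>0.49$.

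For $y\ge0.49$,

$$e^y-1.442y^2>1.228.$$

Indeed, the left side exceeds 1.28 at 0.49. Its derivative is convex, and its only local minimum lies in $(1.38,1.39)$, where it exceeds 1.2287. Consequently

$$0.721/\lambda\ge e^y-0.914>1.442y^2+0.314.$$

Thus $1/\lambda>2y^2+0.435$. Since $0<b\le y$, this proves (2.2).

*The range $\lambda\ge1$.* Let $S_j=E(\psi(X+j)-\log\lambda)^2$ and $K=E(X+1)^{-2}$. Write $\Delta$ for the forward difference. The identities

$$\frac d{d\lambda}Ef(X)=E\Delta f(X),\qquad E\frac{f(X+1)}{X+1}=\frac{Ef(X)-zf(0)}\lambda$$

give

$$S_2-S_1=2(E_1+z\ell)/\lambda-K,\qquad S_1'=2z\ell/\lambda-K.$$

Since $S_1\to0$ at infinity, integration yields $S_1=E\psi'(X+1)-2\ell E_1-2F$.

Without its two indicator terms, $d_*$ would have mean squared error $(S_1+S_2)/2-K/4$. With them, its mean squared error is

$$\begin{aligned}S={}&E\Big[\psi'(X+1)-\frac3{4(X+1)^2}\Big]-2\ell E_1-2F+\frac{E_1+z\ell}\lambda\\&+z\Big(\frac\ell2-\frac3{16}\Big)+\lambda z\Big(\frac{21}{64}-\frac\ell4\Big).\end{aligned}$$

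Use the standard bound $\psi'(j)<j^{-1}+\frac12j^{-2}+\frac16j^{-3}$ for $j\ge2$, and $\psi'(1)=\pi^2/6$. The expression in square brackets is then at most

$$\frac1{X+1}-\frac1{4(X+1)(X+2)}+0.02\cdot1_{\{X=0\}},$$

whose mean is $(1-z)/\lambda-(1-z-\lambda z)/(4\lambda^2)+0.02z$.

Write $W=e^\lambda E_1$ and $b=1/(2\lambda)+z\eta$, so that $\eta=W-1/(2\lambda)+(\lambda-2)/8$. Collecting terms,

$$e^\lambda\Big(S+b^2-\frac1\lambda\Big)\le-0.0425-\frac1\lambda-\frac1{4\lambda^2}+\frac{21\lambda}{64}+2e^\lambda\Big(\frac{E_1}\lambda-F\Big)-2\eta\ell+z\eta^2. \tag{2.3}$$

Convergents of the continued fraction for $W$ [Abramowitz and Stegun (1964), 5.1.22] give

$$\frac1{\lambda+1}\le\frac{\lambda+3}{\lambda^2+4\lambda+2}\le W\le\frac{\lambda+1}{\lambda(\lambda+2)}.$$

These control the last three terms of (2.3).

First, since $(\lambda+1)(\lambda+2)\ge(3+2\sqrt2)\lambda$,

$$-\Big(\frac{E_1}\lambda-F\Big)'=\frac{z(1-(\lambda-1)W)}{\lambda^2}\le\frac{2z}{\lambda^2(\lambda+1)}\le-\frac{11}{32}\Big(\frac z{\lambda^2}\Big)'.$$

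Hence $e^\lambda(E_1/\lambda-F)\le11/(32\lambda^2)$.

Second,

$$2\eta\ge\frac1\omega+\frac{\lambda-2}4,\qquad\text{where }\ \omega=\lambda+2+\frac4{\lambda^2+2\lambda-2}.$$

Third, $z\eta^2<0.003$. If $\eta\ge0$, then $\eta\le\lambda^2/(8(\lambda+2))$, so $z\eta^2\le z\lambda^3/512<0.003$. If $\eta<0$, then $\lambda<2$ and $\omega\le7$, so $|\eta|\le3/56$.

The right side of (2.3) is therefore at most $\Phi-\ell/\omega$, where

$$\Phi=-0.0395-\frac1\lambda+\frac7{16\lambda^2}+\frac{21\lambda}{64}-\frac{(\lambda-2)\ell}4.$$

TABLE 1. *Values of $\Phi$ (rounded up) and $\ell/\omega$ (rounded down)*

| $\lambda$ | 1 | 1.4 | 1.75 | 2 | 2.5 | 5 |
|---|---|---|---|---|---|---|
| $\Phi$ | −0.129 | 0.066 | 0.178 | 0.227 | 0.265 | −0.221 |
| $\ell/\omega$ | 0.082 | 0.188 | 0.245 | 0.272 | 0.302 | 0.307 |

On $[1,\infty)$, $\ell$ is positive and concave and $\omega$ is positive and convex. So the minimum of $\ell/\omega$ on any compact subinterval is at an endpoint. The derivative

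$$\Phi'=\frac1{\lambda^2}-\frac7{8\lambda^3}+\frac{21}{64}-\frac\ell4+\frac{2-\lambda}{4\lambda}$$

is positive on $[1,2]$. Adjacent columns of Table 1 therefore show that $\Phi<\ell/\omega$ there.

On $[2,\infty)$, $\Phi'$ decreases, with $0<\Phi'(2.5)<0.009$ and $\Phi'(3)<0$. Hence $\Phi<0.27<\ell/\omega$ on $[2,5]$, and $\Phi<0$ on $[5,\infty)$. Thus $S+b^2<1/\lambda$, which is (2.2). ∎

*Rules with larger bias.* Call $d$ an *$h$-rule* if $d(x)=\psi(x+1)+h/(x+1)$ for all but finitely many $x$. Thus $d_*$ is a $\frac12$-rule.

**LEMMA 2.** *If $\frac12<h<c(1)$, there is an $h$-rule $d$ that has positive bias and satisfies $E(d(X)-\log\lambda)^2<1/\lambda$ for all $\lambda>0$.*

PROOF. Choose $\sigma>0$ with $g^2-2g+\frac12\le-2\sigma$ for $g\in[\frac12,h]$. Choose a smooth nondecreasing function $g(t)$ that equals $\frac12$ near 0, equals $h$ for large $t$, and has $2tg'(t)\le\sigma$. Put

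$$d(x)=d_*(x)+\frac{g(x/N)-1/2}{x+1}.$$

The bias is positive because $d\ge d_*$.

The function $u(x)=g(x/N)/(x+1)$ satisfies $u^{(r)}(x)=O((1+x)^{-1-r})$ for $r\le3$, uniformly in $N\ge1$. As $\lambda\to\infty$, Taylor's formula shows that the bias is $u(\lambda)+O(\lambda^{-2})$, and that

$$E\Delta d=\lambda^{-1}+u'(\lambda)+O(\lambda^{-3}),\qquad E\Delta^2d=-\lambda^{-2}+O(\lambda^{-3}).$$

In the Poisson–Charlier expansion $\operatorname{Var}d=\sum_{r\ge1}\lambda^r(E\Delta^rd)^2/r!$, the terms with $r\ge3$ total at most $\lambda^3E(\Delta^3d)^2/6=O(\lambda^{-3})$. Hence, with $t=\lambda/N$ and uniformly in $N$,

$$\lambda E(d-\log\lambda)^2=1+\frac{2tg'+g^2-2g+1/2}\lambda+O(\lambda^{-2}).$$

This is below 1 for $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $N$.

On $(0,\lambda_0]$, the function $\lambda E(d_*-\log\lambda)^2$ has supremum less than 1, since it is continuous, is below 1 and vanishes at 0. Also $\sup|d-d_*|=O(1/N)$. Any large $N$ therefore works. ∎

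## 3. Several Poisson counts.

This section proves Theorem 2.

*At most two coefficients of each sign.* Let $b_i>0$ be the bias of $d_*(X_i)$. The biases of the positive and negative parts of $\sum a_id_*(X_i)$ have opposite signs, and each part has at most two terms. Hence

$$\Big(\sum a_ib_i\Big)^2\le\Big(\sum_{a_i>0}a_ib_i\Big)^2+\Big(\sum_{a_i<0}a_ib_i\Big)^2\le2\sum a_i^2b_i^2. \tag{3.1}$$

Independence and Lemma 1 give (0.3), with strict inequality.

*Three coefficients of one sign.* The next lemma is stated so that it also covers the multinomial case.

**LEMMA 3.** *Let $a_1,a_2,a_3>0$. For each $\lambda\in(0,\infty)^3$, let the laws $P_{n,\lambda}$ on $\{0,1,\dots\}^3$ converge to the law of independent Poisson$(\lambda_i)$ counts. Then no sequence of estimators satisfies*

$$\limsup_n E_{n,\lambda}\Big(\delta_n-\sum_{i\le3}a_i\log\lambda_i\Big)^2\le\sum_{i\le3}a_i^2/\lambda_i\quad\text{for all }\lambda.$$

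PROOF. Such a sequence would be bounded at each sample point. By a diagonal argument and Fatou's lemma, some pointwise limit $\delta$ would satisfy (0.3) with $k=3$. Its bias $b$ is smooth.

Put $D=\sum a_i\partial_i$, $A=\sum a_i\partial_i^2$ and $q=\frac12\sum a_i^2/\lambda_i^2$. Let

$$T=\sum a_i\Big[\frac{X_i-\lambda_i}{\lambda_i}-\frac{(X_i-\lambda_i)^2-X_i}{2\lambda_i^2}\Big].$$

Then $\operatorname{Cov}(\delta,T)=(D-A/2)E\delta$ and $\operatorname{Var}T=\sum a_i^2/\lambda_i+q$. Combining (0.3) with $\operatorname{Var}\delta\ge2\operatorname{Cov}(\delta,T)-\operatorname{Var}T$ gives

$$q+2Db-Ab+b^2\le0.$$

Multiply by $w=\phi^4$, where $\phi$ is smooth with compact support in $(0,\infty)^3$. Integrate by parts and complete the square in $b$ to get

$$\int qw\le\int(Dw+Aw/2)^2/w.$$

The fourth power makes the right side finite. Now replace $w(\lambda)$ by $w(\lambda/L)$, change variables and let $L\to\infty$. The term $Aw$ disappears, leaving $\int qw\le\int(Dw)^2/w$.

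Take linear coordinates $(t,s)$ in which $D=\partial/\partial t$ and $s=0$ is the ray $\lambda=ta$. On this ray $q=3/(2t^2)$. Taking $\phi=\phi_1(t)\phi_2(s/\varepsilon)$ and letting $\varepsilon\to0$ gives

$$\frac32\int_0^\infty\frac w{t^2}\,dt\le\int_0^\infty\frac{(w')^2}w\,dt \tag{3.2}$$

for $w=\phi_1^4$.

By smooth truncation, (3.2) extends to $w=t^\alpha e^{-t}$ with $\alpha>1$. (Truncating at distance $\varepsilon$ from 0 costs $O(\varepsilon^{\alpha-1})$.) For this $w$ it reads $\frac32\Gamma(\alpha-1)\le\alpha\Gamma(\alpha-1)$, which is false when $\alpha<3/2$. ∎

To finish the proof of Theorem 2, suppose that $\delta$ satisfies (0.3) and, without loss of generality, that $a_1,a_2,a_3>0$. Set $\lambda_j=n$ for $j>3$. By Jensen's inequality, the estimators

$$\delta_n=E(\delta\mid X_1,X_2,X_3)-\sum_{j>3}a_j\log n$$

contradict Lemma 3. ∎

With $m$ cells of one sign, the constant on the left of (3.2) would be $m/2$. The largest valid constant is 1, by Hardy's inequality. Two cells are thus exactly the borderline case, which is why Lemma 1 needs close estimates.

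## 4. Multinomial contrasts.

This section proves Theorem 3. Write $\lambda_i=np_i$.

*Proof of part* (i). Assume $a_1,a_2,a_3>0$. Put $p_i=\lambda_i/n$ for $i\le3$, with these $\lambda_i$ fixed, and divide the remaining probability equally among the other cells. In this subfamily $(X_1,X_2,X_3)$ is sufficient and converges in law to independent Poisson counts. Also

$$v/n\to\sum_{i\le3}a_i^2/\lambda_i,\qquad\tau=\sum_{i\le3}a_i\log\lambda_i+t_n+o(1),$$

with known constants $t_n$. If $\liminf M_n\le1$, take nearly minimax estimators along a suitable subsequence, condition on $(X_1,X_2,X_3)$ and subtract $t_n$. The result contradicts Lemma 3. ∎

From now on $m_\pm\le2$. Put $c_\pm=c(m_\pm)$ and $D=\sum a_i\,\partial/\partial p_i$, and define

$$Q(B)=2DB+B^2+\tfrac12\sum y_i^2.$$

Let $\xi_{li}$ indicate that trial $l$ falls in cell $i$. Let $Z_i^{(r)}$ be the $r$th elementary symmetric polynomial in the $n$ variables $\xi_{li}/p_i-1$. Terms of different orders $r$ are orthogonal, and

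$$EZ_i^{(r)}Z_j^{(r)}=\binom nr\big(1_{\{i=j\}}/p_i-1\big)^r. \tag{4.1}$$

*The lower bound.* Let $e_i$ be the $i$th unit vector. The likelihood ratio of $p+\varepsilon(e_i-p)$ to $p$ is $\sum_r\varepsilon^rZ_i^{(r)}$. Put

$$T=\sum a_i\Big[\frac{Z_i^{(1)}}n-\frac{Z_i^{(2)}}{n(n-1)}\Big],\qquad Af=\sum a_i\,\nabla^2f[e_i-p,\,e_i-p].$$

Then $D\tau=v$ and $A\tau=2v-\sum y_i^2$. For any estimator $\delta$,

$$\operatorname{Cov}(\delta,T)=\frac{DE\delta}n-\frac{AE\delta}{2n(n-1)},\qquad\operatorname{Var}T=\frac vn+\frac{\sum y_i^2-2v}{2n(n-1)}.$$

Suppose $\delta$ has maximum risk $M$ and bias $B/n$. As in Lemma 3,

$$n(M-1)v\ge2DB+B^2-\frac{AB}{n-1}+\frac n{n-1}\Big(\frac12\sum y_i^2-v\Big).$$

Multiply by $w=\phi^4$, with $\phi$ smooth and compactly supported in the open simplex. Integrate by parts, complete the square in $B$, and let $n\to\infty$. This gives

$$1+\liminf n(M_n-1)\ge\frac{\int[\frac12w\sum y_i^2-(Dw)^2/w]}{\int vw}. \tag{4.2}$$

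Concentrate $w$ on the central line, as in Lemma 3. There

$$D=\frac d{dt},\qquad v=\frac1{t(1-t)},\qquad\sum y_i^2=\frac{m_+}{t^2}+\frac{m_-}{(1-t)^2}.$$

By truncation we may take $w=t^\alpha(1-t)^\beta$ with $\alpha>c_+$ and $\beta>c_-$, since both exponents exceed 1. Integration by parts turns the numerator of (4.2) into $\int wQ(w'/w)$, and

$$Q(w'/w)=\frac{\alpha^2-2\alpha+m_+/2}{t^2}+\frac{\beta^2-2\beta+m_-/2}{(1-t)^2}-2\alpha\beta v\ge-2\alpha\beta v.$$

Letting $\alpha\downarrow c_+$ and $\beta\downarrow c_-$ gives $\liminf n(M_n-1)\ge-1-2c_+c_-$.

*A risk expansion.* The upper bound uses estimators of the form

$$\delta_n=\sum a_id_i(X_i)+n^{-1}U(X/n), \tag{4.3}$$

where $d_i$ is a fixed $h_i$-rule and $U$ is a fixed smooth function on $[0,1]^k$.

**LEMMA 4.** *Let $B=\sum a_ih_i/p_i+U(p)$ and $\lambda_*=\min\lambda_i$. Uniformly as $\lambda_*\to\infty$,*

$$E(\delta_n-\tau)^2=\frac{(n-1)v+Q(B)}{n^2}+\sum\frac{a_i^2(h_i^2-2h_i+\frac23)}{\lambda_i^3}+O\Big(\frac1{\lambda_*^4}+\frac1{n\lambda_*^2}\Big). \tag{4.4}$$

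PROOF. The Hoeffding decomposition is $d_i(X_i)=\sum_r\alpha_{ir}Z_i^{(r)}$, where $\alpha_{ir}=p_i^rE\Delta^rd_i(Y_{n-r})$ and $Y_m$ is binomial$(m,p_i)$. We use

$$E\frac1{(Y_m+1)\cdots(Y_m+j)}=\frac{P(Y_{m+j}\ge j)}{(m+1)\cdots(m+j)\,p_i^j}$$

and

$$E\psi(Y_n+1)=\psi(n+1)+\log p_i+\int_{p_i}^1\frac{(1-s)^n}s\,ds.$$

Put $\kappa_i=h_i/((n+1)p_i)$. Up to errors $O(p_i^re^{-\lambda_i/2})$, these identities give

$$\alpha_{i0}=\psi(n+1)+\log p_i+\kappa_i,\qquad\alpha_{ir}=\frac{(-1)^{r-1}(r-1)!\,(1-r\kappa_i)}{n(n-1)\cdots(n-r+1)}\quad(1\le r\le3). \tag{4.5}$$

Since $\binom nr\le\binom n4\binom{n-4}{r-4}$, the terms of order at least 4 have total variance at most $\binom n4p_i^4E(\Delta^4d_i(Y_{n-4}))^2=O(\lambda_i^{-4})$.

Now use (4.1) and $\sum a_i=0$. Within the error of (4.4), orders 0, 1, 2 and 3 contribute the following amounts to the mean squared error of $\sum a_id_i(X_i)$:

$$\Big(\sum\frac{a_ih_i}{\lambda_i}\Big)^2,\quad\sum\frac{a_i^2}{\lambda_i}\Big(1-\frac{h_i}{\lambda_i}\Big)^2,\quad\sum a_i^2\Big(\frac1{2\lambda_i^2}-\frac{2h_i}{\lambda_i^3}-\frac1{n\lambda_i}\Big),\quad\sum\frac{2a_i^2}{3\lambda_i^3}.$$

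Their sum proves (4.4) for $U=0$.

For general $U$, Taylor's formula gives $EU^j(X/n)=U^j(p)+O(1/n)$ for $j=1,2$. It also gives

$$E[Z_i^{(1)}U(X/n)]=n\{E[U(X/n)\mid\xi_{1i}=1]-EU(X/n)\}=(e_i-p)\cdot\nabla U+O(1/n).$$

The part of $U(X/n)$ of order at least 2 has $L^2$ norm $O(1/n)$. The corresponding part of $\sum a_id_i(X_i)$ has norm $O(1/\lambda_*)$. So the covariance of these two statistics is $DU/n+O(1/(n\lambda_*))$.

The last term of (4.3) therefore adds

$$n^{-2}\Big[2DU+2U\sum a_ih_i/p_i+U^2\Big]+O(n^{-2}\lambda_*^{-1})$$

to the mean squared error, as required. ∎

*Choice of the estimator.* Fix $0<\varepsilon<\frac12$ and split the cells into two groups by sign. Let $v_\pm$ and $D_\pm$ be the sums of $|a_i|y_i$ and of $|a_i|\,\partial/\partial p_i$ over each group. We take $B=B_+-B_-$, where $B_\pm$ depends only on its own group. Then

$$Q(B)=Q_++Q_--2B_+B_-,\qquad Q_\pm=2D_\pm B_\pm+B_\pm^2+\tfrac12\sum\nolimits_\pm y_i^2.$$

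We describe the positive group. The negative group is treated in the same way, with $|a_i|$ in place of $a_i$.

If the group has one cell, use the rule of Lemma 2 with $h=c(1)-\varepsilon$, and add nothing to $U$. Then $B_+=(c_+-\varepsilon)v_+$, and $Q_+=(h^2-2h+\frac12)y_i^2<0$.

If the group has two cells, use $d_*$ in both. Label them so that $\rho=a_1-a_2\in[0,1)$, and write $y_1=y(1+s)$ and $y_2=y(1-s)$. Then

$$v_+=y(1+\rho s),\qquad D_+y=-y^2(1+s^2),\qquad D_+s=-ys(1-s^2).$$

Choose a smooth nondecreasing $\phi(s)$ that vanishes for $s\le\varepsilon/2$ and satisfies $\rho(s-\varepsilon)\le\phi(s)\le\rho s$ for $s\ge0$. Put $Y=24/((1-\rho^2)\varepsilon^2)$. Choose a smooth $\chi(y)\in[0,1]$ that equals 1 for $y\le Y$, vanishes for large $y$, and has $|y\chi'|\le(1-\rho^2)\varepsilon/16$. Set

$$B_+=y+y\chi(y)\phi(s).$$

The second term is this group's contribution to $U$. It vanishes when $p_1$ or $p_2$ is small, so it is smooth on $[0,1]^k$. It vanishes identically when $a_1=a_2$. Differentiation gives

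$$\frac{Q_+}{y^2}=-s^2+\chi^2\phi^2-2s^2\chi\phi-2s(1-s^2)\chi\phi'-2(1+s^2)y\chi'\phi\le-\frac{(1-\rho^2)s^2}2,$$

where we used $0\le\phi\le\min(\rho|s|,\,2s^2/\varepsilon)$.

For either size of group, then, $Q_+\le0$ and $B_+\ge v_+/2$. Moreover, at every $p$ one of the following holds:

$$B_+\ge(c_+-\varepsilon)v_+, \tag{4.6}$$

$$v_+\ge12\quad\text{and}\quad Q_+\le-6v_+. \tag{4.7}$$

A one-cell group always satisfies (4.6). A two-cell group satisfies (4.6) if $y\le Y$ or $s\le\varepsilon$, and (4.7) otherwise.

Let $\widetilde Q$ be $Q(B)$ with the term $Q_\pm$ of any one-cell group removed. We claim that

$$\widetilde Q\le-2(c_+-\varepsilon)(c_--\varepsilon)\,v. \tag{4.8}$$

By the Cauchy–Schwarz inequality, $1/v_\pm$ is at most the total probability of its group. Hence $v_+v_-\ge v_++v_-=v$, which proves (4.8) when both groups satisfy (4.6). If, say, the positive group satisfies (4.7) instead, then

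$$\widetilde Q\le-6v_+-v_+v_-/2\le-6v.$$

This suffices, because $6>2c(1)^2$.

*The upper bound.* Let $R_n(p)=nE(\delta_n-\tau)^2/v$. It is enough to show that along every sequence of parameter points

$$\limsup n(R_n-1)\le-1-2(c_+-\varepsilon)(c_--\varepsilon). \tag{4.9}$$

Passing to a subsequence, assume that each $\lambda_i$ converges in $[0,\infty]$.

Suppose first that all $\lambda_i\to\infty$, and apply Lemma 4. For a cell in a two-cell group, the cubic term in (4.4) is $-a_i^2/(12\lambda_i^3)$. For a cell that forms its own group, $Q_\pm/n^2$ is a negative multiple of $\lambda_i^{-2}$ and dominates the cubic term. These negative terms absorb the error $O(\lambda_*^{-4})$. The other error is $o(v/n^2)$, because $v/n\ge\text{const}/\lambda_*$. Thus (4.8) gives (4.9).

Suppose next that some $\lambda_i$ stays bounded. Put

$$\zeta_i=\sqrt{\lambda_i}\,(d_i(X_i)-\log\lambda_i),\qquad w_i=a_i/\sqrt{p_iv}.$$

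Then $\sum w_i^2=1$, and we may assume that the $w_i$ converge. Since $v/n$ is bounded away from 0,

$$(\delta_n-\tau)\sqrt{n/v}=\sum w_i\zeta_i+O(1/n).$$

If $\lambda_i\to0$, then $E\zeta_i^2\to0$. If $\lambda_i\to\infty$, then $w_i\to0$, while $E\zeta_i^2$ stays bounded by (4.5) and the variance bound following it. The remaining counts converge, with all moments, to independent Poisson variables.

The first inequality of (3.1), together with Lemmas 1 and 2, now gives $\lim R_n<1$. So (4.9) holds in this case too. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 3. ∎

*Summary.* Table 2 compares the best information bound with the minimax value. The information inequality misses the second-order constant for every contrast. It misses the leading constant exactly when three coefficients share a sign, and no choice of curved subfamily repairs this.

TABLE 2. *Best information bound and minimax value, omitting terms $o(1/n)$*

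| $(m_+,m_-)$ | Example | Information bound | $M_n$ |
|---|---|---|---|
| $(1,1)$ | log odds | $1-8/n$ | $1-(4+2\sqrt2)/n$ |
| $(2,1)$ or $(1,2)$ | $\log(p_1p_3/p_2^2)$ | $1-8/n$ | $1-(3+\sqrt2)/n$ |
| $(2,2)$ | log odds ratio | $1-8/n$ | $1-3/n$ |
| all others | three-factor interaction in a $2\times2\times2$ table | $1-8/n$ | $\liminf M_n>1$ |

The proof for the last row uses compactness and gives no numerical value for the excess over 1. The remainders $o(1/n)$ are not made explicit and may depend on the contrast. The expansions should therefore not be used as approximations at the sample sizes $n\le100$ that Brown and Low tabulate.

## REFERENCES

ABRAMOWITZ, M. and STEGUN, I. A. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards, Washington.

ANSCOMBE, F. J. (1956). On estimating binomial response relations. *Biometrika* **43** 461–464.

BHATTACHARYYA, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8** 1–14.

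BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BRAESS, D. and SAUER, T. (2004). Bernstein polynomials and learning theory. *J. Approx. Theory* **128** 187–206.

BROWN, L. D. and GAJEK, L. (1990). Information inequalities for the Bayes risk. *Ann. Statist.* **18** 1578–1594.

BROWN, L. D. and LOW, M. G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* **19** 329–337.

HALDANE, J. B. S. (1956). The estimation and significance of the logarithm of a ratio of frequencies. *Ann. Human Genetics* **20** 309–311.

JOHNSTONE, I. M. and MACGIBBON, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20** 807–831.

KOMAKI, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. *Electron. J. Statist.* **6** 934–957.

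LEVIT, B. YA. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25** 552–568.

LEVIT, B. YA. (1985). Second order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory Probab. Appl.* **30** 333–363.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
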